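# Trial and Error Learning under Correlated Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random game, the sum of the agents' utilities is a random variable that no agent observes, and its law depends on correlations that no agent can see. Existing trial and error algorithms maximize its mean. We ask which other statistics of this sum can be maximized without communication, and give the exact answer for four mechanisms. When agents accept their actions individually, as in the existing algorithms, only the mean can be maximized, whatever the acceptance rule. When acceptance must be unanimous, one obtains exactly the mixtures of risk-seeking exponential certainty equivalents, including their limits. When abandoning a profile must also be unanimous, one obtains exactly the monotone additive statistics, risk-averse ones included. When the voting rules also vary periodically, one obtains exactly the statistics of Baire class one, such as conditional value at risk and quantiles. Unanimity is checked through the game itself, and the resulting algorithms need neither the number of agents nor a payoff gap.

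## 1 Introduction

Agents who see only their own actions and utilities can still learn to maximize the sum of their utilities. Trial and error learning (TEL) [2] does so among Nash equilibria, and the algorithm of [3], called ODL in [1], does so among all action profiles. Taupin, Leturc and Le Martret [1] improve these into ITEL and IODL. They also define RITEL, which handles random utilities by averaging them, and which approximately maximizes the *expected* welfare.

Random utilities raise a question that has no deterministic counterpart. Let $X,X'$ be independent fair coins in $\{0,1\}$, and let three action profiles give two agents the utilities
$$(X,X),\qquad (X,X'),\qquad (X,1-X).$$
Each agent sees a fair coin in all three. Yet the welfare is zero half of the time in the first profile, and is constant in the third. A network that fears outages should prefer the third. Can trial and error learning be made to prefer it? More generally, which statistics of the random welfare can it maximize?

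### 1.1 Problem Setup

There are $n\ge2$ agents, each with a finite set of at least two actions, and $N$ action profiles. When profile $a$ is played, a vector $(U_i(a))_i\in[-R,R]^n$ is drawn from a joint law $P_a$, independently of the past. Agent $i$ observes only its own action and its own utility. We write
$$M_i(a)=\mathbb E\,U_i(a),\qquad W(a)=\sum_i U_i(a).$$
We do not normalize $R$, because the statistics below are not scale invariant. Best replies and (pure Nash) equilibria refer to the means $M_i$.

As in [2, 3], games are **interdependent**: for every profile $a$ and every nonempty proper set $J$ of agents, there are $a'_J$ and $i\notin J$ with $M_i(a'_J,a_{-J})\ne M_i(a)$.

**Definition 1 (Statistic).** A *statistic* is a real function $\Phi$ of bounded random variables that depends only on their law, satisfies $\Phi(c)=c$ for constants, and satisfies $\Phi(X)\le\Phi(Y)$ when $X\le Y$. It is *additive* if $\Phi(X+Y)=\Phi(X)+\Phi(Y)$ for independent $X,Y$.

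The basic examples are the exponential certainty equivalents
$$K_\theta(X)=\tfrac1\theta\log\mathbb E\,e^{\theta X}.$$
They extend continuously to $\theta\in[-\infty,\infty]$, with $K_0$ the mean and $K_{\pm\infty}$ the essential extrema. They are risk-averse for $\theta<0$ and risk-seeking for $\theta>0$.

An algorithm is a family of policies indexed by $\epsilon>0$, and all agents use the same policy. Time is divided into periods, and $S_k$ is the joint state after $k$ periods. The *aligned state* $x_a$ is the state in which all agents are content, with benchmarks matching the profile $a$.

**Definition 2 (Selection).** An algorithm *selects* $\Phi$ in a game if, from every initial state,
$$\lim_{\epsilon\to0}\ \liminf_{k\to\infty}\ \mathbb P\big(S_k\in\{x_a : a\text{ maximizes }\Phi(W(a))\}\big)=1.$$
It selects $\Phi$ *among equilibria* if the same holds with the maximum taken over equilibria, whenever one exists. A class of algorithms *achieves* $\Phi$ if, for every $n$ and $R$, it contains an algorithm that selects $\Phi$ in all interdependent games with these parameters.

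Every theorem below holds for both senses of selection.

### 1.2 Paper Outline and Contributions

Section 2 collects the tools. Sections 3 to 5 establish Table 1, in which $\mu$ ranges over probability measures. The longer proofs are in the appendices.

| Mechanism | Statistics achieved, exactly | Result |
|---|---|---|
| Individual acceptance | the mean | Theorem 8 |
| Unanimous acceptance | $\int_{[0,\infty]}K_\theta\,d\mu(\theta)$ | Theorem 11(ii) |
| Unanimous acceptance and release | $\int_{[-\infty,\infty]}K_\theta\,d\mu(\theta)$ | Theorem 11(i) |
| The same, with periodic continuous ballots | all statistics of Baire class one | Theorem 12 |

*Table 1: What each mechanism can maximize.*

The first row covers TEL, ODL, ITEL and IODL with arbitrary acceptance rules, even when each agent is told the exact law of its own utility. The other rows concern a new algorithm with two moods, unanimous trial and error learning (UTEL). It is completely uncoupled and, unlike RITEL, selects exactly and needs neither $n$ nor a bin width.

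The closest mechanism is that of Kiremitci, Donmez and Sayin [5, 6]. Their agents broadcast a random bit whose probability is exponential in their utility, and they count the profiles that receive unanimous approval, optionally subject to a best-reply test. We borrow this use of unanimity. Their agents have a communication channel, as do those of Menon and Baras [7], and their objectives are sums of functions of individual payoffs or expected returns. Signalling through payoffs is also an established idea; see for instance [8]. Mohammadi, Gao and Zhang [9] study stochastic stability in coordination games when each agent applies an exponential criterion to its own payoff. To our knowledge, no earlier completely uncoupled algorithm maximizes a risk measure of the total welfare, and no characterization like Table 1 was known.

## 2 Theoretical Framework

### 2.1 Rooted Trees

Let $q(y,z)\ge0$ be weights on ordered pairs of distinct elements of a fixed finite set. Let $T_q(x)$ be the sum, over all spanning trees directed towards $x$, of the product of the edge weights. Suppose that $q$ gives the transition probabilities or jump rates of a Markov chain in which some state is reachable from all states. The tree formula (see [10]) says that the stationary law is then unique and proportional to $T_q$.

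We write $f\lesssim g$ if $f\le Cg$ with $C$ independent of $\epsilon$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$.

**Lemma 3.** Let $q,q'$ be weights that are bounded uniformly in $\epsilon$.

1. If $q\asymp q'$, then $T_q\asymp T_{q'}$.
2. Suppose $q'\ge q$, and each nonzero difference $q'(y,x)-q(y,x)$ is $\lesssim q(y,z)q(z,x)$ for some $z$. Then $T_{q'}\asymp T_q$.
3. Suppose $x$ and $x'$ are reachable from every state under $q$, and $q'$ is obtained by increasing weights of edges entering $x$. Then $T_{q'}(x)/T_{q'}(x')\ge T_q(x)/T_q(x')$.

*Proof.* Part 1 is immediate.

For part 2, expand the weight of a tree under $q'=q+(q'-q)$ and replace each extra edge by its two-edge path. The resulting edges still connect every vertex to the root, so they contain a tree. The remaining factors are bounded.

For part 3, view $q$ as jump rates, with stationary law $\pi$. Let $h(y)$ be the probability of reaching $x$ before $x'$ from $y$. The generator applied to $h$ vanishes outside $\{x,x'\}$ and has zero mean under $\pi$. Hence
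$$\frac{\pi(x)}{\pi(x')}=\frac{\sum_y q(x',y)\,h(y)}{\sum_y q(x,y)\,(1-h(y))}.$$
Extra jumps to $x$ can only increase $h$, as is seen by coupling the two chains until the first extra jump. So the numerator cannot decrease and the denominator cannot increase. ∎

### 2.2 Additive Statistics

We use the following result of Mu, Pomatto, Strack and Tamuz.

**Theorem 4 ([4, Theorem 1]).** A statistic is additive if and only if it equals $\int K_\theta\,d\mu(\theta)$ for a Borel probability measure $\mu$ on $[-\infty,\infty]$. This measure is unique.

### 2.3 Test Games

For a law $P$ of a bounded pair, let $\Phi(P)$ denote $\Phi$ of the sum of the two coordinates. All our impossibility results use the following games.

**Definition 5 (Test game).** In $\Gamma(P,Q)$, two agents choose actions in $\{0,1\}$. The profile $a=(0,0)$ has utility law $P$, and $b=(1,1)$ has utility law $Q$. The other two profiles give both agents a constant utility lying strictly below the supports of all marginals of $P$ and $Q$.

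This game is interdependent, and its equilibria are $a$ and $b$. The other two profiles have strictly lower $\Phi$. Thus, if $\Phi(P)>\Phi(Q)$, selecting $\Phi$ in either sense means concentrating on $x_a$. If $\Phi(Q)>\Phi(P)$, it means concentrating on $x_b$.

## 3 Individual Votes – ITEL and Its Relatives

### 3.1 Definition of Individual-Vote Algorithms

RITEL averages utilities so that agents can run ITEL on nearly exact means. We grant exact information for free. In each period, every agent receives a *signal*, which is a fixed function of the law of its own utility at the current profile. The signal may be the mean, or the whole law.

**Definition 6 (Individual-vote algorithm).** An agent is either discontent, or holds one of finitely many other moods, including "content", together with a benchmark action and a benchmark signal. Benchmark signals range over the signals that occur in the game.

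In each period the agent draws an action according to its state, plays it for $\tau(\epsilon)$ rounds, and observes a sample $\mathbf u$ of utilities. Based on its state, action, signal and private randomness, it then either moves to some state or *votes*. A voting agent becomes content, with its current action and signal as benchmark, with probability
$$\alpha^\epsilon(\text{signal},\mathbf u)\in(0,c_F],$$
where $c_F<1$ is fixed. Otherwise it becomes discontent. The policies are arbitrary, subject to three conditions.

- (a) They are invariant under relabelling of the actions.
- (b) A discontent agent draws its action uniformly and always votes.
- (c) A content agent plays its benchmark action with probability at least $1/2$. If it then receives its benchmark signal, it keeps its state.

TEL, ODL, ITEL and IODL, run on the mean utilities, have this form for small $\epsilon$. The constant $c_F$ is the clipping constant of [1].

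The agents vote on simultaneous samples, so their votes are correlated. The algorithm can therefore react to the joint law of the utilities.

### 3.2 Theoretical Analysis of Individual Votes

This reaction is one-sided.

**Proposition 7.** Let $P$ and $Q$ have the same marginals. Assume that either $Q$ is a product law, or $P$ is the law of a pair $(X,X)$. Then no individual-vote algorithm concentrates on $x_b$ in $\Gamma(P,Q)$.

The proof is in Appendix A. Positively correlated votes make a profile easier to enter. Negatively correlated votes do not make it harder to enter, because the agents can accept it in different periods. In the example of the introduction, the profile $(X,X')$ can therefore beat neither the riskier profile nor the safer one.

**Theorem 8 (Individual votes).** Individual-vote algorithms achieve the mean, and no other statistic.

*Proof.* The mean is achieved by ODL [3, Theorem 1], and among equilibria by TEL [2, Theorem 1]. We run them on the mean utilities, rescaled into $[0,\frac12]$.

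Conversely, let $\Phi$ be achieved. Proposition 7 gives two inequalities for all bounded variables:
$$\Phi(X+\tilde Y)\le\Phi(X+Y)\quad\text{if $\tilde Y$ has the law of $Y$ and is independent of $X$},\tag{1}$$
$$\Phi\big(\tfrac12(X+X')\big)\le\Phi(X)\quad\text{if $X'$ has the law of $X$}.\tag{2}$$

Call $V$ *dyadic* if $V=f(\omega)$ with $\omega$ uniform on some $\{0,1\}^k$. Let $Z$ be independent of $\omega$, and let $V_j$ be the average of $f$ over the first $j$ coordinates. Flipping coordinate $j+1$ preserves the law of $Z+V_j$, and the average of the two versions is $Z+V_{j+1}$. Applying (2) for $j=0,\dots,k-1$ gives
$$\Phi(Z+\mathbb EV)\le\Phi(Z+V).\tag{3}$$
Taking $Z=0$ yields $\mathbb EV\le\Phi(V)$.

Now let $\tilde V$ be independent of $V$, with the law of $\mathbb EV-V$. It is dyadic and centered, so (3) and then (1) give
$$\Phi(V)\le\Phi(V+\tilde V)\le\Phi\big(V+(\mathbb EV-V)\big)=\mathbb EV.$$
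Hence $\Phi$ is the mean on dyadic variables.

Finally, round the quantile function of any bounded variable up and down on dyadic intervals. This places it between two dyadic variables with arbitrarily close means, and monotonicity concludes. ∎

## 4 Unanimous Votes – UTEL

### 4.1 Definition of UTEL

To prevent acceptance in separate periods, we discard every vote that is not unanimous. An agent now holds only a mood, content or discontent, and a benchmark action $\bar a_i$.

For each $\epsilon$, the designer chooses integers $\tau,H\ge1$ and measurable *ballots*
$$\alpha_j,\beta_j:[-R,R]^\tau\to\big(0,\tfrac1{2H}\big],\qquad j\in\mathbb Z/H\mathbb Z,$$
each with positive infimum. Period $k$ uses the *acceptance* ballot $\alpha_k$ and the *release* ballot $\beta_k$. The algorithm is *static* if $H=1$.

Let $\ell$ be the least integer such that $\ell\ge\tau$, $\ell\ge\log(1/\epsilon)$, and all ballots are at least $e^{-\ell}$. Set
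$$\delta=\ell^{-1/4},\qquad \zeta=e^{-\ell^{5/4}}.$$
A *block* consists of $\ell^2$ rounds. Two subroutines are used.

**Poll.** Some agents start as objectors. In a first block, everyone plays its benchmark action and records its average utility. Then $\ell^2$ further blocks are played. In each of them, every objector plays one uniformly drawn action. Every other agent plays its benchmark action, and becomes an objector if its block average differs from its record by more than $\delta$.

**Audit.** For $\ell^4$ rounds, each agent independently plays a uniform action with probability $\ell^{-1/2}$, and its benchmark action otherwise. It declares itself *stable* unless the average utility of some action exceeds that of its benchmark action by more than $\delta$.

**Algorithm 1: Period $k$ of UTEL**

1. Run a poll with the discontent agents as initial objectors. All final objectors become discontent.
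2. Each discontent agent redraws its benchmark action uniformly.
3. In the *audited* version only, run an audit.
4. Each agent plays its benchmark action for $\tau$ rounds and observes $\mathbf u$. It votes yes with probability $\alpha_k(\mathbf u)$ if discontent, and $\beta_k(\mathbf u)$ if content. In the audited version, a stable content agent multiplies this probability by $\zeta$.
5. Run a poll whose initial objectors are the agents that did not vote yes. Every agent that ends as a non-objector switches mood.
6. Each agent plays its benchmark action for $\ell^5$ rounds.

Steps 1 to 5 last $O(\ell^4)$ rounds. Hence a selected profile is played in almost all rounds, and not merely stored as a benchmark.

### 4.2 Theoretical Analysis of UTEL

Let $\mathbf U_i$ be the sample of agent $i$ over $\tau$ rounds at profile $a$. Define
$$A_j(a)=\mathbb E\prod_i\alpha_j(\mathbf U_i),\qquad B_j(a)=\mathbb E\prod_i\beta_j(\mathbf U_i),\qquad w(a)=\frac{\sum_jA_j(a)}{\sum_jB_j(a)}.$$
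The *weight* $w(a)$ depends on the game only through $P_a$, so we also write it $w(P_a)$. In the audited version, let $s(a)$ be the number of agents playing a best reply at $a$. In the plain version, let $s(a)=0$.

**Proposition 9.** Fix an interdependent game. For each $\epsilon$ there is an $H$-periodic sequence of probability vectors $(d_k,(p_k(a))_a)$ such that
$$\frac14\cdot\frac{w(a)}{N\zeta^{s(a)}}\ \le\ \frac{p_k(a)}{d_k}\ \le\ 4\cdot\frac{w(a)}{N\zeta^{s(a)}},$$
and such that, from every initial state,
$$\lim_{\epsilon\to0}\ \limsup_{k\to\infty}\ \big|\mathbb P(S_k=x_a)-p_k(a)\big|=0.$$

Proposition 9 is proven in Appendix B.1. It reduces selection to a comparison of weights.

**Corollary 10.**

1. Suppose that $w(a)\to\infty$ for all $a$, and that $w(a)/w(b)\to\infty$ whenever $\Phi(W(a))>\Phi(W(b))$. Then plain UTEL selects $\Phi$, and audited UTEL selects $\Phi$ among equilibria.
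2. If either version selects $\Phi$ in $\Gamma(P,Q)$ and $\Phi(P)>\Phi(Q)$, then $w(P)/w(Q)\to\infty$.

*Proof.* For part 1, the plain case is immediate. All weights lie in $[e^{-n\ell},e^{n\ell}]$, so a single factor $1/\zeta$ dominates any ratio of weights. The audited version therefore maximizes $s$ first and $\Phi$ second, and $s(a)=n$ exactly at equilibria. For part 2, the two equilibria of the test game have the same $s$. ∎

Our constructions use exponential ballots. For a finite list $\Theta=(\theta_1,\theta_2,\dots)$ of real numbers, let
$$e_\Theta(\mathbf u)=\exp\Big(\sum_t\theta_tu_t\Big).$$
Rounds are independent and the agents' samples are simultaneous. Therefore
$$\mathbb E\prod_ie_\Theta(\mathbf U_i)=\prod_t\mathbb E\,e^{\theta_tW}=\exp\Big(\sum_t\theta_tK_{\theta_t}(W)\Big).\tag{4}$$
The probability of unanimity thus measures the Laplace transform of the unobserved welfare.

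**Theorem 11 (UTEL convergence).**

- (i) Static UTEL achieves $\Phi$ if and only if $\Phi=\int K_\theta\,d\mu(\theta)$ for a probability measure $\mu$ on $[-\infty,\infty]$.
- (ii) Static UTEL with a release ballot that does not depend on the sample achieves $\Phi$ if and only if, in addition, $\mu$ is supported on $[0,\infty]$.

In both cases the ballots can be chosen independently of $n$.

Theorem 11 is proven in Appendices B.2 and B.3. Two special cases show how the sample size controls the attitude to risk. Let $\bar u$ be the sample average.

- Take $\alpha=\frac12$, $\beta=\frac12\epsilon^{R+1+\bar u}$ and $\tau=\lceil\log(1/\epsilon)/\theta\rceil$, with $\theta>0$. By (4), UTEL selects the risk-averse statistic $K_{-\theta}$, and so prefers $(X,1-X)$ in the example of the introduction.
- Take RITEL's linear acceptance rule without quantization, $\alpha\propto\epsilon^{-\psi\bar u}$ with $\psi>0$, and its period length $\tau=\lceil\tau_0\log(1/\epsilon)\rceil$. With a small enough constant release probability, UTEL selects the risk-seeking statistic $K_{\psi/\tau_0}$.

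## 5 Dynamic Ballots

Conditional value at risk and quantiles are not additive, so static UTEL cannot achieve them. Periodic ballots remove this restriction without adding any mood.

Let $\mathcal P$ be the set of compactly supported laws on $\mathbb R$, with the topology of weak convergence. Let $\mathcal P_m$ be the compact subset of laws on $[-m,m]$. A function $\Phi$ on $\mathcal P$ is of *Baire class one* if all the sets $\{\Phi>c\}$ and $\{\Phi<c\}$ are countable unions of closed sets. By the Lebesgue–Hausdorff theorem [11, Theorem 24.10], such a function is a pointwise limit of continuous functions.

This class contains every statistic that is continuous or semicontinuous on each $\mathcal P_m$. It therefore includes quantiles, conditional value at risk, and the certainty equivalent of any continuous, strictly increasing utility function.

**Theorem 12 (Dynamic ballots).** UTEL with continuous ballots and arbitrary $H$ achieves a statistic if and only if that statistic is of Baire class one. The ballots can be chosen independently of $n$.

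The proof is in Appendix C. Summing over a schedule turns the logarithm of the weight into a difference of two maxima of log-Laplace transforms, and such differences are dense among continuous functions. The converse parallels the topological criteria for consistent testing in [12].

## 6 Conclusion

The risk neutrality of trial and error learning comes from accepting actions individually, and no acceptance rule can remove it. Unanimous acceptance allows risk seeking, unanimous release allows risk aversion, and periodic ballots allow every statistic of Baire class one.

Each impossibility result concerns its stated class of algorithms. In particular, Definition 6 lets the realized sample enter only through votes, so it covers RITEL only in the idealized form where utility comparisons are exact. Like RITEL, UTEL needs synchronized periods. Our guarantees are asymptotic, and the schedules of Theorem 12 may be very long.

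## A Proof of Proposition 7

Let $q$ denote the transition probabilities between distinct states in $\Gamma(P,Q)$. Let $\sigma$ exchange the actions $0$ and $1$ for both agents. It exchanges $a$ with $b$ and preserves all marginal laws, hence all signals.

### A.1 Decomposition of the Transitions

Let $A_i$ be the probability that agent $i$ accepts when it votes at $a$. Since the marginals agree, this is also its probability at $b$. Let $A(P)$ and $A(Q)$ be the probabilities that both agents accept when both vote, at $a$ and at $b$ respectively.

Let $v_a(y)$ be the probability that, from state $y$, the profile $a$ is played and both agents vote. Whether an agent votes does not depend on its sample. Hence, given this event, there are four outcomes:

- the state $x_a$, with probability $A(P)$;
- for $i=1,2$, the state $y_a^i$ in which only agent $i$ accepted, with probability in $[(1-c_F)A_i,\,A_i]$;
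- the all-discontent state $D$, with probability in $[(1-c_F)^2,\,1]$.

The same holds at $b$, with $Q$ in place of $P$. All other contributions to $q$ involve only marginal laws or deterministic utilities, so by (a) they are invariant under $\sigma$.

Replace the probabilities of $y^i_a$ and $y^i_b$ above by $A_i$, and that of $D$ by $1$. We obtain
$$q\asymp q_0+A(P)V_a+A(Q)V_b,\qquad V_a(y,y')=v_a(y)\mathbf 1_{\{y'=x_a\}}.$$
Here $q_0$ is invariant under $\sigma$, and $V_b$ is the image of $V_a$ under $\sigma$.

Suppose that the algorithm concentrates on $x_b$. For small $\epsilon$, the state $x_b$ is then reachable from every state. The support of $q$ is invariant under $\sigma$, so $x_a$ is also reachable from every state. The stationary law $\pi$ is thus unique, and $\pi(x_b)\to1$.

### A.2 Acceptance in Separate Periods

From $y_a^1$, conditions (b) and (c) imply that $a$ is played again with probability at least $1/4$. Agent 1 then keeps its state, and agent 2 votes. Therefore $q_0(y_a^1,x_a)\ge A_2/4$.

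Condition (c) also gives $v_a(y_a^1)=v_a(x_a)=0$. For every other state $y$,
$$v_a(y)A_1A_2\le4\,q_0(y,y_a^1)\,q_0(y_a^1,x_a).$$
The same holds at $b$. Set $\bar A(P)=A(P)+A_1A_2$ and $\bar A(Q)=A(Q)+A_1A_2$. By parts 1 and 2 of Lemma 3, $T_q\asymp T_{q'}$, where
$$q'=q_0+2\bar A(P)V_a+\bar A(Q)V_b.$$

We claim that $\bar A(Q)\le2\bar A(P)$. If $Q$ is a product law, this follows from $A(Q)=A_1A_2$. If $P$ is the law of $(X,X)$, both agents receive the same signal and apply the same function $\alpha$ to their samples. The samples $\mathbf X,\mathbf X'$ under $Q$ have the same law, so the Cauchy–Schwarz inequality gives
$$A(Q)=\mathbb E[\alpha(\mathbf X)\alpha(\mathbf X')]\le\mathbb E[\alpha(\mathbf X)^2]=A(P).$$

Thus $q'$ is obtained from the $\sigma$-invariant weights $q_0+\bar A(Q)(V_a+V_b)$ by increasing edges that enter $x_a$. Part 3 of Lemma 3 gives $T_{q'}(x_a)\ge T_{q'}(x_b)$. Hence $\pi(x_a)\gtrsim\pi(x_b)$, which contradicts $\pi(x_b)\to1$. ∎

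## B Proof of UTEL Convergence

### B.1 Long-Run Behavior

We prove Proposition 9. Constants $c>0$ depend only on the game. Since $\ell\to\infty$, for small $\epsilon$ every nonzero difference between two mean utilities of an agent exceeds $2\delta$.

**Polls.** Call a poll *correct* if nobody ends as an objector when nobody started as one, and everybody does otherwise. By Hoeffding's inequality, a given block average is more than $\delta/2$ from its mean with probability at most $2\exp(-\ell^{3/2}/8R^2)$. A poll involves $n(\ell^2+1)$ such averages. When all are within $\delta/2$, a non-objector starts objecting exactly when its mean differs from its mean at the benchmark profile.

In particular, no objection then arises spontaneously. If the set of objectors is nonempty and proper, interdependence provides a joint action for this set that changes an outsider's mean. It is drawn with probability at least $1/N$ in each block. Split the blocks into $n$ groups of $\lfloor\ell^2/n\rfloor$. The probability that some group has no such draw while the set is still proper is at most $n(1-1/N)^{\lfloor\ell^2/n\rfloor}$. So a poll is correct except with probability $e^{-c\ell^{3/2}}$.

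**Audits.** By a Chernoff bound, each agent plays each of its actions at least $\ell^3$ times, except with probability $e^{-c\ell^3}$. Given agent $i$'s own action sequence, its utilities are independent. Those obtained from $a_i$ have mean within $2Rn\ell^{-1/2}\le\delta/4$ of $M_i(a_i,\bar a_{-i})$.

By Hoeffding's inequality, all the averages are within $\delta/2$ of these values, except with probability $e^{-c\ell^{5/2}}$. The stable agents are then exactly those playing a best reply.

**The ideal chain.** Identify all states containing a discontent agent with a single state $D$. With correct polls and audits, period $k$ has the transition probabilities
$$D\to x_a:\ \ A_k(a)/N,\qquad\quad x_a\to D:\ \ \tilde B_k(a)=\zeta^{s(a)}B_k(a),$$
and the remaining mass stays in place. Given the whole past, the true transition is within $\rho=e^{-c\ell^{3/2}}$ of this ideal one in total variation.

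The ideal chain has an $H$-periodic law $(d_k,p_k)$, obtained from a stationary vector of the product of its $H$ kernels. Each kernel sends every state to $D$ with probability at least $\eta=e^{-n(\ell+\ell^{5/4})}$. The total variation distance $\Delta_k$ between the true law and $(d_k,p_k)$ therefore satisfies
$$\Delta_{k+1}\le(1-\eta)\Delta_k+\rho.$$
Hence $\limsup_k\Delta_k\le\rho/\eta$, which tends to $0$ with $\epsilon$.

Finally, every ideal state is left with probability at most $1/(2H)$ per period, and $(1-1/(2H))^H\ge\frac12$. So $d_k$ and each $p_k(a)$ vary by a factor of at most $2$ over a cycle. Balancing the flow at $x_a$ over one cycle gives
$$\sum_jp_j(a)\tilde B_j(a)=\frac1N\sum_jd_jA_j(a).$$
The bounds of Proposition 9 follow. ∎

### B.2 Construction of Static Ballots

Let $\Phi=\int K_\theta\,d\mu$ and $\lambda=\log(1/\epsilon)$. We choose finite lists of nonzero reals, depending on $\epsilon$, such that the measure giving mass $|\theta|/\lambda$ to each entry $\theta$ converges weakly to $\mu$ on $[-\infty,\infty]$.

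To do so, approximate $\mu$ by a probability measure with finitely many atoms $t_j\in\mathbb R\setminus\{0\}$, of masses $m_j$. List each $t_j$ exactly $\lfloor\lambda m_j/|t_j|\rfloor$ times, and refine the approximation slowly as $\epsilon\to0$. If $\mu$ is supported on $[0,\infty]$, take all $t_j>0$.

Let $\Theta^+$ and $\Theta^-$ be the lists of positive and negative entries, and let $\tau\ge1$ be at least their lengths. Set
$$\alpha=\kappa\,e_{\Theta^+},\qquad\beta=\kappa'e_{\Theta^-}.$$
Choose $\kappa>0$ so that $\alpha\le\frac12$, and then $\kappa'>0$ so that $\sup\beta\le\epsilon\inf\alpha$. These choices do not involve $n$. They ensure that $w\ge\epsilon^{-n}\to\infty$.

By (4),
$$\log w(a)=n\log(\kappa/\kappa')+\sum_{\theta\in\Theta^+\cup\Theta^-}|\theta|\,K_\theta(W(a)).$$
Since $\theta\mapsto K_\theta(W(a))$ is continuous on $[-\infty,\infty]$,
$$\frac1\lambda\log\frac{w(a)}{w(b)}\longrightarrow\Phi(W(a))-\Phi(W(b)).\tag{5}$$
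Part 1 of Corollary 10 shows that $\Phi$ is achieved. When $\Theta^-$ is empty, $\beta$ does not depend on the sample. This proves sufficiency in both parts of Theorem 11.

### B.3 Necessary Conditions

**Additivity.** Let static UTEL achieve $\Phi$, and let $X,Y$ be independent. Suppose that $\Phi(X+Y)<\Phi(X)+\Phi(Y)$. Choose constants $x<\Phi(X)$ and $y<\Phi(Y)$ with $x+y>\Phi(X+Y)$.

Take the algorithm for $n=2$, with $R$ large enough for the three test games used below. Put $v(Z)=\mathbb E\alpha(\mathbf Z)/\mathbb E\beta(\mathbf Z)$, where $\mathbf Z$ is a sample of $Z$. An independent pair $(Z,Z')$ has weight $v(Z)v(Z')$.

Apply part 2 of Corollary 10 to $(X,0)$ against $(x,0)$, to $(Y,0)$ against $(y,0)$, and to $(x,y)$ against $(X,Y)$. This gives
$$\frac{v(X)}{v(x)}\to\infty,\qquad\frac{v(Y)}{v(y)}\to\infty,\qquad\frac{v(x)v(y)}{v(X)v(Y)}\to\infty.$$
The product of these three ratios is $1$, a contradiction. Reversing all inequalities excludes $\Phi(X+Y)>\Phi(X)+\Phi(Y)$.

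So $\Phi$ is additive, and Theorem 4 gives $\Phi=\int K_\theta\,d\mu$. This completes part (i).

**The sign of $\theta$.** Suppose in addition that $\beta$ does not depend on the sample. If $X$ and $X'$ have the same law, the Cauchy–Schwarz inequality shows that the weight of $(X,X')$ is at most that of $(X,X)$. By part 2 of Corollary 10, $\Phi$ satisfies (2).

Let $\chi$ be uniform on $\{0,1\}$, and let $\xi$ be independent and uniform on $\{-1,1\}$. For $L\ge1$, put
$$Z_L^\pm=L\chi\pm(1-\chi)\xi.$$
These two variables have the same law, and their average is $L\chi$. Hence (2) gives
$$0\le\int\big(K_\theta(Z_L^+)-K_\theta(L\chi)\big)\,d\mu(\theta).$$

The integrand is bounded by $1$ in absolute value. It equals $0$ at $\theta=0$ and $\theta=+\infty$, and it equals $-1$ at $\theta=-\infty$. For other $\theta$ it equals
$$\frac1\theta\log\frac{e^{\theta L}+\cosh\theta}{e^{\theta L}+1}.$$
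As $L\to\infty$, this tends to $0$ for $\theta>0$, and to $\theta^{-1}\log\cosh\theta<0$ for $\theta<0$. Dominated convergence forces $\mu([-\infty,0))=0$. This completes part (ii). ∎

## C Proof of Theorem 12

### C.1 Construction of Dynamic Ballots

Write $\Phi=\lim_mf_m$ pointwise, with each $f_m$ continuous on $\mathcal P$. For $\theta=1,2,\dots$, let $\Lambda_\theta(W)=\log\mathbb Ee^{\theta W}$. These functions are continuous on $\mathcal P_m$. They separate its points, because the moments of the bounded variable $e^W$ determine its law.

Let $\mathcal G$ be the set of finite maxima
$$g=\max_j\Big(c_j+\sum_\theta r_{j\theta}\Lambda_\theta\Big),\qquad c_j,\,r_{j\theta}\ge0,$$
in which each sum is finite. This set is closed under sums, nonnegative multiples and maxima. Moreover,
$$\max(g_1-g_2,\ g_3-g_4)=\max(g_1+g_4,\ g_3+g_2)-(g_2+g_4).$$
So $\mathcal G-\mathcal G$ is a vector lattice that contains the constants and separates points. By the lattice form of the Stone–Weierstrass theorem, there are $g_m,h_m\in\mathcal G$ with
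$$|g_m-h_m-f_m|\le1/m\quad\text{on }\mathcal P_m.$$

Given $g\in\mathcal G$ and $\lambda=\log(1/\epsilon)$, let $\Theta_j$ list each $\theta$ exactly $\lfloor\lambda r_{j\theta}\rfloor$ times. Form a sequence of $H_g$ functions consisting of $\lceil e^{\lambda c_j}\rceil$ copies of $e_{\Theta_j}$ for each $j$. By (4), the sum of $\mathbb E\prod_ie_\Theta(\mathbf U_i)$ over this sequence is
$$\sum_j\lceil e^{\lambda c_j}\rceil\exp\Big(\sum_\theta\lfloor\lambda r_{j\theta}\rfloor\Lambda_\theta(W)\Big)=\exp\big(\lambda g(W)+O(1)\big).$$
On $\mathcal P_m$, the $O(1)$ term is bounded in terms of $g$ and $m$ only.

Let the acceptance ballots cycle through the sequence for $g_m$, multiplied by a common factor $\kappa$. Let the release ballots cycle through the sequence for $h_m$, multiplied by a common factor $\kappa'$. Take $H=H_{g_m}H_{h_m}$, and take $\tau\ge1$ at least the length of every list.

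Choose $\kappa$ so that all $\alpha_j\le1/(2H)$. Then choose $\kappa'$ so that $\max_j\sup\beta_j\le\epsilon\min_j\inf\alpha_j$. These ballots are continuous and do not involve $n$, and again $w\ge\epsilon^{-n}$. When the law of $W(a)$ lies in $\mathcal P_m$,
$$\big|\log w(a)-C-\lambda(g_m-h_m)(W(a))\big|\le C_m,$$
where $C$ does not depend on $a$, and $C_m$ depends only on $m$.

Let $m=m(\epsilon)\to\infty$ slowly enough that $C_m/\lambda\to0$. In any fixed game, all welfare laws eventually lie in $\mathcal P_m$. Hence (5) holds, and part 1 of Corollary 10 concludes.

### C.2 Necessary Condition

Let $\Phi$ be achieved with continuous ballots. Fix $m$, and take the algorithm for $n=2$ and $R=m+2$. Let $v_k(W)$ be the weight of the pair $(W,0)$ at $\epsilon=1/k$. Since the ballots are continuous and positive, $v_k$ is continuous on $\mathcal P_m$.

For a constant $c'\in[-m-1,m+1]$, part 2 of Corollary 10 shows that $v_k(W)/v_k(c')$ tends to $\infty$ if $\Phi(W)>c'$, and to $0$ if $\Phi(W)<c'$. Therefore
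$$\{\Phi>c\}\cap\mathcal P_m=\bigcup_{c'}\ \bigcup_{k_0}\ \bigcap_{k\ge k_0}\{W\in\mathcal P_m: v_k(W)\ge v_k(c')\},$$
where $c'$ ranges over the rationals in $[-m-1,m+1]$ that exceed $c$.

The right-hand side is a countable union of closed subsets of $\mathcal P$. Taking the union over $m$ shows that $\{\Phi>c\}$ is such a union too. The same argument applies to $\{\Phi<c\}$. Hence $\Phi$ is of Baire class one. ∎
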